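# Block-k Optimality without Condition Numbers for the Sparse Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition methods for the sparse generalized eigenvalue problem look for points that no small block of coordinates can improve. We determine when such points are close to the global optimum for rank-one numerators, the case of sparse Fisher discriminant analysis and best subset selection. The answer is given by a block condition number of the denominator. This number equals one whenever the inverse of the denominator is diagonally dominant up to scaling, however ill-conditioned it is. On this class, every block-5 optimal point is a constant-factor approximation, whereas a block-4 optimal point can lose a factor proportional to the sparsity. With a constant factor more nonzeros, a decomposition algorithm reaches the globally optimal value at a linear rate. Consequently, sparse regression and sparse discriminant analysis with an unknown covariance in this class can be solved in polynomial time from $O(s\log(n/s))$ samples, at the rate of exhaustive search. No assumption on eigenvalues or on the dependency graph is needed.

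## 1. Introduction

We study the sparse generalized eigenvalue problem in the form

$$
\mathrm{OPT}_s\triangleq\max_{x\ne0,\ \|x\|_0\le s}R(x),\qquad R(x)\triangleq\frac{x^TAx}{x^TCx}.\tag{1}
$$

The matrices $A,C\in\mathbb R^{n\times n}$ are positive semidefinite. We assume only that the principal submatrices of $C$ of order at most $2s$ are positive definite, so $C$ may be a singular sample covariance.

Yuan, Shen and Zheng [1] attack Problem (1) by combinatorial search over small working sets. Their target is a *block-$k$ optimal* point, which strengthens the coordinate-wise optimality of [2, 3]; a similar hierarchy appears in [4]. Larger blocks perform better in their experiments, but their analysis does not compare a block-$k$ optimal point with the global optimum.

The main obstacle to such a comparison is the conditioning of $C$. Greedy selection [5], swap methods [6, 7, 8], truncated Rayleigh flow [9] and convex discriminant rules [10] have guarantees that degrade with the restricted eigenvalues of $C$ or with similar quantities. Two nearly identical variables can make these guarantees empty. For arbitrary $C$, some such loss is unavoidable under standard complexity assumptions [11, 12].

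A second line of work therefore looks for tractable ill-conditioned covariances. Kelner, Koehler, Meka and Rohatgi solve sparse regression when the dependency graph is known and has small treewidth [13], when few eigenvalues are outliers [14], and when the correlations come from few latent variables [15]. The closest work to ours is that of Kelner, Koehler, Meka and Moitra [16]. It removes the condition number for walk-summable models when the response is itself a node of the model. A response with arbitrary signed coefficients destroys that structure. The work of [17] treats selection in Gaussian free fields for a different objective, which has diminishing returns. In Problem (1), two variables can be worthless separately and valuable together.

Two questions remain. **(i)** For which denominators does a bounded block size guarantee a good solution? **(ii)** Is sparse estimation with an arbitrary response tractable for ill-conditioned Gaussian fields on general graphs?

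**Contributions:** **(i)** We introduce a block condition number and a matching working-set rule (Section 3). **(ii)** We prove that this number equals one for every walk-summable denominator, also after adding latent factors of arbitrary strength (Section 4). **(iii)** We show that the same number controls the cost of deleting coordinates (Section 5). **(iv)** We derive global guarantees, characterize the minor-closed families on which bounded blocks suffice, and show that the critical block size for walk-summable denominators is exactly five (Section 6). **(v)** We obtain, to our knowledge, the first polynomial-time estimators with the fast sparse rate for all walk-summable covariances and all sparse signals (Section 7).

**Notation:** We write $\|x\|_C=(x^TCx)^{1/2}$. A vector is $k$-sparse if it has at most $k$ nonzeros, and it *lives on* $S$ if its support is contained in $S$. The integer $s$ is the budget of the algorithm, and $s_*\le s$ is the sparsity of the solution we compare with. Throughout, $1\le k\le s$.

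## 2. Generalized Eigenvalue Problems

Except in Corollary 2 and the remarks following it, the numerator is $A=bb^T$ with $b\neq0$. This covers two models.

• **Fisher Discriminant Analysis (FDA).** Here $b$ is the difference of the class means and $C$ is the within-class covariance.

• **Best Subset Selection.** For a design $Z\in\mathbb R^{m\times n}$ and a response $y$, take $C=Z^TZ/m$ and $b=Z^Ty/m$.

Put $q(x)=2b^Tx-x^TCx$. Then $q(x)\le R(x)$, with equality after optimal rescaling of $x$. The maximum of either function over vectors living on $S$ is

$$F(S)\triangleq b_S^TC_{SS}^{-1}b_S .$$

Let $x^S$ be $C_{SS}^{-1}b_S$ padded with zeros. Then

$$q(x)=F(S)-\|x-x^S\|_C^2\quad\text{for all $x$ living on $S$}.\tag{2}$$

We call $C\succ0$ **walk-summable** [18] if $DC^{-1}D$ is diagonally dominant for some positive diagonal $D$. The following families belong to this class, and each contains arbitrarily ill-conditioned correlation matrices.

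• **Gaussian Free Fields.** Here $C^{-1}$ is the Laplacian of any weighted graph plus a nonnegative diagonal. Pixel grids and Brownian motion are examples.

• **Attractive Models.** All off-diagonal entries of $C^{-1}$ are nonpositive.

• **Tree Models.** The graph of $C^{-1}$ is a forest, with arbitrary signs.

## 3. The Proposed Decomposition Algorithm

For disjoint $S,T$ with $U=S\cup T$, the *minor* $C_{T|S}$ is the Schur complement $C_{TT}-C_{TS}C_{SS}^{-1}C_{ST}$. The set $S$ may be empty. We use the standard identities

$$
C_{T|S}^{-1}=(C_{UU}^{-1})_{TT},\qquad 
\|y\|_{C_{T|S}}=\min\{\|x\|_C: x\text{ lives on }U,\ x_T=y\}.\tag{3}
$$

**Definition 1.** (Block Optimality and Block Condition Number)

**(i)** Following [1], a feasible $x$ is *block-$K$ optimal* if no feasible point that differs from $x$ in at most $K$ coordinates has a larger value of $R$.

**(ii)** For $M\succ0$ of order $t$, let

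$$
\gamma_k(M)\triangleq\max_{g\ne0}\ \frac{g^TM^{-1}g}{t\,\max_{|B|\le k}\,g_B^TM_{BB}^{-1}g_B}.
$$

The *block condition number* $\gamma_k(C,p)$ is the maximum of $\gamma_k(C_{T|S})$ over all minors with $|S\cup T|\le p$.

From now on, $\gamma$ denotes any upper bound on $\gamma_k(C,2s)$. Minors of order one show that $\gamma\ge1$.

> **Algorithm 1.** Choose $k$ and a set $S^0$ with $|S^0|\le s$. For $t=0,1,\dots$:
>
> **(S1)** Form the working sets $S^t\cup B$ for all $B$ with $|B|\le k$.
>
> **(S2)** Among their subsets of size at most $s$, let $S^{t+1}$ maximize $F$. Put $x^{t+1}=x^{S^{t+1}}$.
>
> **(S3)** Stop if $F(S^{t+1})=F(S^t)$.

**Remarks.** **(i)** This is the decomposition method of [1] with no proximal term and a different working-set rule. **(ii)** Since $F$ is monotone, each working set has at most $\binom{s+k}{k}$ relevant subsets. An iteration takes polynomial time for fixed $k$. **(iii)** The algorithm uses no graph or other structural information. **(iv)** For $k=1$, Definition 1(ii) is a variant of the inverse submodularity ratio of [5]. For general $k$, it measures the quality of the $k$-sparse vectors as a dictionary, in the spirit of [14].

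## 4. Finding the Working Set

We first show that a good working set exists whenever $\gamma$ is small.

**Lemma 1.** Let $S,T$ be disjoint with $|S\cup T|\le2s$ and $T\neq\emptyset$, and let $M=C_{T|S}$.

**(i)** Every $x\in\mathbb R^T$ is a finite sum of $k$-sparse vectors $y_a\in\mathbb R^T$ with $\sum_a\|y_a\|_M\le\sqrt{\gamma|T|}\,\|x\|_M$.

**(ii)** Some $B\subseteq T$ with $|B|\le k$ satisfies

$$F(S\cup B)-F(S)\ge\frac{F(S\cup T)-F(S)}{\gamma|T|}.$$

**(iii)** If $\alpha\Sigma_{UU}\preceq C_{UU}\preceq\alpha'\Sigma_{UU}$ for all $|U|\le p$, where $\Sigma\succ0$ and $\alpha>0$, then $\gamma_k(C,p)\le(\alpha'/\alpha)\gamma_k(\Sigma,p)$.

*Proof.* **(i)** The least value of $\sum_a\|y_a\|_M$ is the norm of $x$ whose unit ball is the convex hull of the $k$-sparse vectors of $M$-norm one. Its dual norm is $\max_{|B|\le k}(g_B^TM_{BB}^{-1}g_B)^{1/2}$. The dual of $\|\cdot\|_M$ is $(g^TM^{-1}g)^{1/2}$. The claim is therefore the dual form of $\gamma_k(M)\le\gamma$.

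**(ii)** Let $g=b-Cx^S$, which vanishes on $S$. By (3), $F(S\cup B)-F(S)=g_B^TM_{BB}^{-1}g_B$ for every $B\subseteq T$. Now apply the definition of $\gamma_k(M)$.

**(iii)** By (3), the same two-sided bounds hold for all minors. Insert them in Definition 1. ∎

The next theorem is what removes the condition number.

**Theorem 1.** Let $C=C_0+HH^T$, where $C_0$ is walk-summable and $H\in\mathbb R^{n\times r}$ is arbitrary. Then $\gamma_k(C,n)=1$ for $k=2(r+1)$. In particular, $\gamma_2(C,n)=1$ for every walk-summable $C$. If $C_0$ is diagonal, then $k=r+1$ suffices.

*Proof.* A matrix has *width $k$* [19] if it equals $\sum_aw_aw_a^T$ with $k$-sparse $w_a$. Suppose that $M$ has order $t$ and $M^{-1}$ has width $k$. By Cauchy–Schwarz on the support of each $w_a$,

$$
g^TM^{-1}g=\sum_a(w_a^Tg)^2\le\Big(\sum_aw_a^TMw_a\Big)\max_{|B|\le k}g_B^TM_{BB}^{-1}g_B .
$$

The sum in parentheses is $\operatorname{tr}(MM^{-1})=t$, so $\gamma_k(M)\le1$. Width passes to principal submatrices. By (3), it remains to show that every $C_{UU}^{-1}$ has width $k$.

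We use the following identity. If $Y$ has $d$ independent columns, then the Gram formula for the distance to a subspace and the Cauchy–Binet formula give

$$
\min_z\|\eta-Yz\|_2^2=\frac{1}{\det(Y^TY)}\sum_{|J|=d+1}\det\big([Y\ \ \eta]_J\big)^2,\tag{4}
$$

where $J$ ranges over sets of rows. Each determinant is a linear form in at most $d+1$ entries of $\eta$.

A diagonally dominant matrix $L$ with positive diagonal is a nonnegative diagonal matrix plus $\sum_{i<j}|L_{ij}|(e_i\pm e_j)(e_i\pm e_j)^T$. Scaling preserves width, so $C_0^{-1}$ has width two.

Let $M_0=(C_0)_{UU}$. The form $\varphi_U^TM_0^{-1}\varphi_U$ is the minimum of $\varphi^TC_0^{-1}\varphi$ over the coordinates outside $U$. Eliminate these coordinates one at a time. The squares containing a given coordinate $z$ are $(\eta_a-\alpha_az)^2$, where each $\eta_a$ involves at most one other coordinate. By (4) with $d=1$, their minimum over $z$ is again a sum of squares of 2-sparse forms. Hence $M_0^{-1}=\sum_aw_aw_a^T$ with 2-sparse $w_a$. If $C_0$ is diagonal, the $w_a$ can be taken 1-sparse.

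Finally, let $H_U$ consist of the rows of $H$ in $U$. For $\varphi\in\mathbb R^U$,

$$
\varphi^TC_{UU}^{-1}\varphi=\min_{z\in\mathbb R^r}\ \sum_a(w_a^T\varphi-w_a^TH_Uz)^2+\|z\|_2^2 .
$$

By (4) with $d=r$, this is a sum of squares of forms, each combining at most $r+1$ of the $w_a^T\varphi$. ∎

**Remarks.** For a Laplacian, the trace identity above is Foster's theorem on effective resistances [20], and the elimination step is the classical star–mesh transformation. The useful search directions are then differences of two variables. A method that inserts one variable at a time can miss them.

## 5. Solving the Subproblem

After inserting $k$ coordinates, the subproblem must delete up to $k$ others. We show that a bound on $\gamma$ also supplies cheap deletions.

### 5.1. Deletion with Refitting

**Lemma 2.** Let $W,T\subseteq U$ with $|U|\le2s$, $|T|\le s_*$, $|U\setminus W|\le s_*$ and $|W|\ge21k^3\gamma^2s_*$. Then some $i\in W$ satisfies

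$$F(W)-F(W\setminus\{i\})\le\frac{\|x^W-x^T\|_C^2}{8k\gamma s_*}.$$

*Proof.* Define

$$\sigma_i(W)=\min\{\|y\|_C: y\text{ lives on }W,\ y_i=1\}=\big((C_{WW}^{-1})_{ii}\big)^{-1/2}.$$

By (2), deleting $i$ from $W$ costs $(x^W_i)^2\sigma_i(W)^2$.

We claim that, for all $Q\subseteq U$ and all $d$ living on $U$,

$$\sum_{i\in Q}|d_i|\,\sigma_i(U)\le k\sqrt{\gamma|Q|}\,\|d\|_C.\tag{5}$$

Let $M=C_{Q|U\setminus Q}$ and split $d_Q=\sum_ay_a$ by Lemma 1(i). By (3), we have $\|d_Q\|_M\le\|d\|_C$ and $|(y_a)_i|\sigma_i(U)\le\|y_a\|_M$. Each $y_a$ has at most $k$ nonzeros, so summing gives (5).

Next we compare $\sigma_i(W)$ with $\sigma_i(U)$. Let $Q_0=\{i\in W:\sigma_i(W)^2>2\sigma_i(U)^2\}$. Let $P=C_{UU}^{-1}-C_{WW}^{-1}$, with the second matrix padded by zeros. Then $P\succeq0$ and $\operatorname{tr}(PC_{UU})=|U\setminus W|\le s_*$. For $i\in Q_0$ we have $P_{ii}\sigma_i(U)^2>1/2$. Take expectations in (5) with $Q=Q_0$ and $d\sim N(0,P)$. This gives

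$$|Q_0|/\sqrt\pi\le k\sqrt{\gamma|Q_0|s_*},\qquad\text{so}\qquad |Q_0|\le\pi k^2\gamma s_*.$$

Hence $Q=W\setminus(T\cup Q_0)$ has at least $16k^3\gamma^2s_*$ elements. Apply (5) to $d=x^W-x^T$, which agrees with $x^W$ on $Q$. Some $i\in Q$ then has $(x_i^W)^2\sigma_i(W)^2\le2k^2\gamma\|d\|_C^2/|Q|$. ∎

### 5.2. Deletion inside a Small Block

Block optimality keeps all coordinates outside the block fixed. Each deletion must therefore be compensated within the block.

**Lemma 3.** Let $x$ have support $S$ of size $t$, where $4k^2\le t\le s$.

**(i)** There is a $k^2$-sparse vector $h$ living on $S$ that agrees with $x$ on $k$ coordinates of $S$ and satisfies $\|h\|_C\le2k^2\sqrt{\gamma/t}\,\|x\|_C$.

**(ii)** If $k=2$, there is a 3-sparse vector $h$ living on $S$ that agrees with $x$ on two coordinates of $S$ and satisfies $\|h\|_C\le40\sqrt{\gamma/t}\,\|x\|_C$.

*Proof.* Put $N=\sqrt{\gamma t}\,\|x\|_C$. By Lemma 1(i), $x=\sum_ay_a$ with $k$-sparse $y_a$ living on $S$ and $\sum_a\|y_a\|_C\le N$. For $i\in S$, let $v_i$ have the least norm among the $k$-sparse vectors living on $S$ whose $i$-th entry is one. Every $k$-sparse $y$ living on $S$ satisfies

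$$|y_i|\,\|v_i\|_C\le\|y\|_C.\tag{6}$$

Summing over the $y_a$ gives $\sum_i|x_i|\|v_i\|_C\le kN$. So at least $t/2$ indices satisfy $\|x_iv_i\|_C\le2kN/t$.

Join two such indices $i\ne j$ if $(v_i)_j\ne0$ or $(v_j)_i\neq0$. Every subgraph has average degree at most $2k-2$, so the graph is $(2k-1)$-colorable. Let $I$ be an independent set with $|I|\ge t/(4k-2)\ge k$.

**(i)** Let $h$ be the sum of $x_iv_i$ over any $k$ elements of $I$.

**(ii)** Here $|I|\ge t/6$. If the supports of $v_i$ and $v_j$ together have at most three elements for some distinct $i,j\in I$, take $h=x_iv_i+x_jv_j$. Otherwise the supports of the $v_i$, $i\in I$, are disjoint pairs $\{i,i'\}$ with $i'\notin I$.

In that case define $\Pi y=y-\sum_{i\in I}y_iv_i$. This map moves each coordinate in $I$ onto its partner. Thus $\Pi y_a$ is 2-sparse and lives on $S\setminus I$, and $\|\Pi y_a\|_C\le3\|y_a\|_C$ by (6).

Define $v'_j$ like $v_j$, with $S\setminus I$ in place of $S$. The summation above now gives $\sum_j|(\Pi x)_j|\|v_j'\|_C\le6N$. Some partner $i'$ therefore has $|(\Pi x)_{i'}|\|v'_{i'}\|_C\le36N/t$. The vector

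$$h=x_iv_i+(\Pi x)_{i'}\,v'_{i'}$$

is 3-sparse, agrees with $x$ at $i$ and $i'$, and has norm at most $40N/t$. ∎

## 6. Convergence Analysis and Global Guarantees

We now state the main results. Their proofs are in the **Appendix**.

**Theorem 2. Convergence of Algorithm 1.**

**(i)** If $S^0=\emptyset$, then for $t\ge\lfloor s/k\rfloor$,

$$F(S^t)\ge\Big(1-e^{-\lfloor s/k\rfloor/(\gamma s_*)}\Big)\mathrm{OPT}_{s_*}.$$

**(ii)** If $s\ge21k^3\gamma^2s_*$, then from every start,

$$F(S^t)\ge\big(1-e^{-t/(2\gamma s_*)}\big)\mathrm{OPT}_{s_*},$$

and every set $S$ at which the algorithm stops satisfies $F(S)\ge\mathrm{OPT}_{s_*}$.

**Theorem 3. Quality of Block Optimal Points.** Let $(K,c)=(k^2+k,\,5k^2)$. If $k=2$, one may also take $(K,c)=(5,\,90)$. Every block-$K$ optimal point $x$ satisfies

$$R(x)\ge\frac{\mathrm{OPT}_{s_*}}{\big(1+c\gamma\sqrt{s_*/s}\big)^2}.$$

**Remarks.** Let $C$ be walk-summable, so that $k=2$ and $\gamma=1$ by Theorem 1. **(i)** Every block-5 optimal point is within an absolute constant of $\mathrm{OPT}_s$. **(ii)** For even $s$, Algorithm 1 reaches $(1-e^{-1/2})\mathrm{OPT}_s$ in $s/2$ iterations. **(iii)** With $168s_*$ nonzeros, it reaches $(1-\varepsilon)\mathrm{OPT}_{s_*}$ in $\lceil2s_*\log(1/\varepsilon)\rceil$ iterations. None of these bounds depends on $n$, on $b$, or on the spectrum or graph of $C$.

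The next result shows what cannot be improved.

**Proposition 1.**

**(i)** For every multiple $s$ of six, there is a walk-summable instance with a block-4 optimal point of value at most $(4/s)\mathrm{OPT}_s$.

**(ii)** Unless P = NP, walk-summable instances admit no polynomial-time approximation scheme.

**(iii)** For every $M\succ0$ of order $s$, there is an instance with $C=M\oplus I_s$ and a block-$(2k+1)$ optimal point of value at most $\mathrm{OPT}_s/\gamma_k(M)$.

Thus five is the smallest block size that gives a constant factor on walk-summable denominators. Part (iii) and Theorem 3 also answer the first question of the introduction.

**Corollary 1.** Let $\mathcal C$ be a family of positive definite matrices that is closed under minors and under direct sums with identity matrices. The following are equivalent.

**(a)** There are $K$ and $c_0>0$ such that, for all $C\in\mathcal C$, $b$ and $s$, every block-$K$ optimal point has value at least $c_0\,\mathrm{OPT}_s$.

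**(b)** $\sup_{M\in\mathcal C}\gamma_k(M)<\infty$ for some $k$.

Restarts extend the algorithmic guarantees to numerators of higher rank.

**Corollary 2.** Let $A\succeq0$ have rank $d$.

**(i)** For $0<\varepsilon<1$, at most $(3/\sqrt\varepsilon)^d$ runs of Algorithm 1 attain the bounds of Theorem 2 up to a factor $1-\varepsilon$.

**(ii)** For any $d$, a feasible point of value at least $\mathrm{OPT}_s/(k\gamma\sqrt{3s})$ can be found in time $n^{O(k)}$.

**Remarks.** **(i)** Part (ii) extends the $s^{-1/2}$ guarantee of [21] for sparse PCA, where $C=I$, and uses its idea of restarting from columns. **(ii)** Block optimality alone is insufficient beyond rank one. Take $C=I$, $K<s$ and $A=\mathbf 1_s\mathbf 1_s^T\oplus[K]$. The last coordinate vector is block-$K$ optimal and has value $(K/s)\mathrm{OPT}_s$.

## 7. Statistical Guarantees

A sample covariance is in general not walk-summable. By Lemma 1(iii), it is enough that it approximates the population covariance on sparse vectors. In both models below, $\Sigma\succ0$ is unknown and $\beta$ is $s_*$-sparse.

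• **Regression.** The $m$ rows of $Z$ are independent $N(0,\Sigma)$, and $y=Z\beta+\sigma\xi$ with independent $\xi\sim N(0,I_m)$. Take $b$ and $C$ as in Section 2, and put $\nu=\sigma^2$.

• **FDA.** We observe $m$ independent samples from each of $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$, and $\beta=\Sigma^{-1}(\mu_1-\mu_2)$. Let $b$ be the difference of the sample means and $C$ the pooled sample covariance. Put $\nu=1+\|\beta\|_\Sigma^2$.

**Theorem 4.** Let $\gamma_k(\Sigma,n)\le\gamma_0$, let $s=\lceil84k^3\gamma_0^2s_*\rceil\le n/2$, and put $\ell=2s\log(en/(2s))$. There is an absolute constant $c_1$ such that the following holds for $m\ge c_1\ell$. With probability at least $1-3e^{-\ell}$, from every start and for all $t\ge1$,

$$\|x^t-\beta\|_\Sigma^2\le c_1\Big(\frac{\nu\ell}{m}+e^{-t/(4\gamma_0s_*)}\|\beta\|_\Sigma^2\Big).$$

At every point where the algorithm stops, the bound holds without the second term.

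**Remarks.** **(i)** For walk-summable $\Sigma$, this gives an $O(s_*)$-sparse polynomial-time estimator with error $O(\nu s_*\log(n/s_*)/m)$. In regression this is the minimax rate already for $\Sigma=I$ [22]. **(ii)** By Theorem 1, the same holds with any fixed number of latent factors of arbitrary strength. **(iii)** The class has unbounded treewidth and any number of outlying eigenvalues, so the guarantees of [13, 14, 15] do not cover it. Conversely, we do not cover all of their classes. **(iv)** The class contains all matrices with $2\times2$ diagonal blocks, the structure used in [23] to force slow rates on local optima of coordinate-separable penalties.

## 8. Conclusions

For rank-one numerators, the accuracy of block optimal points is governed by the block condition number of the denominator. This number can equal one while the usual condition number is unbounded, and it does so for all walk-summable covariances. Larger blocks therefore give an unbounded improvement over coordinate-wise optimality, and they make sparse regression and sparse FDA tractable on this class. We have not optimized the constants, and the exponent of the running time grows with the number of latent factors.

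# Appendix

## A. Proof of Theorem 2

We compare an insertion with subsequent deletions, as in [6]. Let $|T|\le s_*$ with $F(T)=\mathrm{OPT}_{s_*}$. Write $S=S^t$ and $U=S\cup T$. The values $F(S^t)$ never decrease, so we may assume $F(S)<F(T)$. Put

$$\Delta=F(U)-F(S)\ge F(T)-F(S).$$

Lemma 1(ii) gives $B\subseteq T\setminus S$ with $|B|\le k$ and $F(S\cup B)\ge F(S)+\Delta/(\gamma s_*)$.

**(i)** Since $|S^t|\le kt$, the set $S\cup B$ is feasible during the first $\lfloor s/k\rfloor$ iterations. Each of them multiplies the gap $F(T)-F(S)$ by at most $1-1/(\gamma s_*)$.

**(ii)** Start from $W=S\cup B$ and delete elements while $|W|>s$. As long as $F(W)\ge F(S)$, identity (2) gives

$$\|x^W-x^U\|_C^2=F(U)-F(W)\le\Delta,\qquad \|x^T-x^U\|_C^2=F(U)-F(T)\le\Delta .$$

Hence $\|x^W-x^T\|_C^2\le4\Delta$. Also $|U\setminus W|\le s_*$, so Lemma 2 supplies a deletion costing at most $\Delta/(2k\gamma s_*)$.

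At most $k$ deletions are needed. The value therefore stays at least $F(S)+\Delta/(2\gamma s_*)$ throughout. The final set is a candidate in (S2), so the gap is multiplied by at most $1-1/(2\gamma s_*)$. In particular, the algorithm does not stop at $S$. ∎

## B. Proof of Theorem 3

Let $x$ be block-$K$ optimal, with support $S$ of size $t$.

We first show that $R(x)\ge\mathrm{OPT}_k$. Set at most $k$ entries of $x$ to zero to obtain an $(s-k)$-sparse vector $x'$. For a $k$-sparse $y\neq0$ and large $\tau$, the point $x'+\tau y$ is feasible and differs from $x$ in at most $2k\le K$ coordinates. Letting $\tau\to\infty$ gives $R(x)\ge R(y)$.

By Lemma 1(ii), $\mathrm{OPT}_{s_*}\le\gamma s_*\mathrm{OPT}_k\le\gamma s_*R(x)$. If $s<5k^2$, then $\gamma s_*\le c^2\gamma^2s_*/s$ and the theorem follows. Assume from now on that $s\ge5k^2$.

Block optimality is invariant under scaling, and $R(x)>0$. Rescale $x$ so that $q(x)=R(x)=\|x\|_C^2$. Since $q\le R$, no feasible change of at most $K$ coordinates increases $q$. In particular, $g=b-Cx$ vanishes on $S$.

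Let $a$ maximize $g^Ta$ over $k$-sparse vectors with $\|a\|_C=1$, and put $G=g^Ta$. For every $s_*$-sparse $z$, Lemma 1(i) gives

$$b^Tz=x^TCz+g^Tz\le\big(\|x\|_C+G\sqrt{\gamma s_*}\big)\|z\|_C .$$

It therefore suffices to prove

$$G\le c\sqrt{\gamma/s}\,\|x\|_C.\tag{7}$$

If $t\le s-k$, then $x+\tau a$ is feasible for small $\tau$, and so $G=0$. Otherwise $t\ge4k^2$ and $t\ge4s/5$. Take $h$ from Lemma 3, using part (ii) when $K=5$. The point $x-h+\tau a$ is $s$-sparse and differs from $x$ in at most $K$ coordinates. Since $g^Th=0$, for $\tau>0$ we have

$$0\ge q(x-h+\tau a)-q(x)\ge2\tau G-(\tau+\|h\|_C)^2 .$$

Choosing $\tau=\|h\|_C>0$ gives $G\le2\|h\|_C$. Now (7) follows from Lemma 3, because $4k^2\sqrt{5/4}\le5k^2$ and $80\sqrt{5/4}\le90$. ∎

## C. Proofs of Proposition 1 and Corollary 1

**(i)** Let $C$ be block diagonal, with $s/3$ blocks of order three and $s/2$ blocks of order two, each equal to $\mathbf 1\mathbf 1^T+\epsilon^2I$. A block of order $j$ has inverse $\epsilon^{-2}(I-\mathbf 1\mathbf 1^T/(j+\epsilon^2))$, which is diagonally dominant. Set $b=\epsilon(1,1,-2)$ on each triple and $b=\epsilon\sqrt{s/2}\,(1,-1)$ on each pair.

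The function $F$ is additive over blocks. A full triple contributes $6$ and a full pair contributes $s$, so $\mathrm{OPT}_s\ge s^2/2$. As $\epsilon\to0$, a proper subset of a triple contributes at most $9/2+o(1)$, and a single element of a pair contributes $o(1)$.

Let $x=\epsilon^{-1}(1,1,-2)$ on each triple and $x=0$ on the pairs. Then $\|x\|_0=s$ and $R(x)=2s$. Suppose that a feasible $y$ differs from $x$ in at most four coordinates and has $j$ nonzeros in the pairs. It must vanish on at least $j$ coordinates of the triples, so $j\le2$.

- If $j=0$, then $R(y)\le2s$.
- If $j\ge1$ and $y$ uses no full pair, then $R(y)\le2s-3/2+o(1)$.
- If $y$ uses a full pair, then its part $y'$ on the triples is exactly $x$ with two entries set to zero. On some triple, the entries of $y'$ have a sum of magnitude at least $1/\epsilon$. Hence $R(y')\le4s^2\epsilon^2$. By Cauchy–Schwarz, $R(y)\le R(y')+s$.

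So $x$ is block-4 optimal for small $\epsilon$.

**(ii)** Let $E$ be the adjacency matrix of a graph of maximum degree three. Take $C=I+E/10$ and $b=\mathbf 1$. By the Neumann series, the absolute row sums of $C^{-1}-I$ are at most $3/7$. Thus $C$ is walk-summable.

Suppose that $S$ spans $e$ edges, and let $u=E_{SS}\mathbf 1$. Then $\|u\|_2^2\le6e$ and $C_{SS}\succeq0.7I$, so

$$F(S)=|S|-\frac e5+\frac{u^TC_{SS}^{-1}u}{100}\le|S|-\frac e{10}.$$

If $s$ is the independence number, then $\mathrm{OPT}_s=s$. A feasible $S$ with $F(S)\ge(1-\varepsilon)s$ yields an independent set of size at least $|S|-e\ge(1-10\varepsilon)s$. By trying all $s$, an approximation scheme would give one for maximum independent set in graphs of maximum degree three. That problem has none unless P = NP [24].

**(iii)** Choose $g$ attaining $\gamma_k(M)$, scaled so that $\max_{|B|\le k}g_B^TM_{BB}^{-1}g_B=1$. Put $b=(g,\mathbf 1)$ and $x=(0,\mathbf 1)$. Then $R(x)=s$ and $\mathrm{OPT}_s\ge\gamma_k(M)s$.

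A feasible $y$ that differs from $x$ in at most $2k+1$ coordinates has $j\le k$ nonzeros in the first block and at most $s-j$ in the second. Hence $R(y)\le\min(j,1)+s-j\le s$. ∎

For Corollary 1, suppose that (a) holds. Part (iii) with $k=K$ gives $\gamma_K(M)\le1/c_0$ for all $M\in\mathcal C$. Conversely, suppose that (b) holds and take $K=k^2+k$. Theorem 3 gives (a) for $s\ge k$. For $s<k$, every block-$K$ optimal point is globally optimal because $2s\le K$. ∎

## D. Proof of Corollary 2

Write $A=VV^T$ with $V\in\mathbb R^{n\times d}$. For a unit vector $\theta$ and $b=V\theta$, we have $bb^T\preceq A$. So the value of any point for the numerator $A$ is at least its value for $bb^T$.

**(i)** Let $x^*$ attain $\mathrm{OPT}_{s_*}$. Take a $\sqrt\varepsilon$-net of the unit sphere of size at most $(3/\sqrt\varepsilon)^d$. It contains a $\theta$ with $(\theta^TV^Tx^*)^2\ge(1-\varepsilon)\|V^Tx^*\|_2^2$. Run Algorithm 1 with $b=V\theta$ for every $\theta$ in the net.

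**(ii)** Let $\lambda=\mathrm{OPT}_s$ be attained at $x^*$ with $\|x^*\|_C=1$. Compute $\lambda_k=\mathrm{OPT}_k$ by enumeration. Splitting $x^*$ by Lemma 1(i) gives a $k$-sparse $y$ with

$$\|y\|_C=1,\qquad \langle V^Ty,V^Tx^*\rangle\ge\lambda/\sqrt{\gamma s},\qquad \|V^Ty\|_2^2\le\lambda_k .$$

Let $B$ be the support of $y$. The projection of $V^Tx^*$ onto $\operatorname{span}\{V^Te_j:j\in B\}$ has squared norm at least $\lambda^2/(\gamma s\lambda_k)$. Any orthonormal basis of this space therefore contains a $\theta$ with $(\theta^TV^Tx^*)^2\ge\lambda^2/(k\gamma s\lambda_k)$.

Try all $B$ and all vectors of one such basis for each. With $s_*=s$, the factor in Theorem 2(i) is at least $1-e^{-1/(2k\gamma)}\ge1/(3k\gamma)$. Some run therefore returns a value $\lambda'$ with $\lambda'\lambda_k\ge\lambda^2/(3k^2\gamma^2s)$. The larger of $\lambda'$ and $\lambda_k$ meets the bound. ∎

## E. Proof of Theorem 4

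Put $p=2s$, so that $p\le\ell$ and $\binom np\le e^\ell$. All implied constants are absolute. We use two standard Gaussian bounds [25].

- The singular values of an $m'\times p$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt{m'}$, except with probability $2e^{-u^2/2}$.
- A standard Gaussian vector in $\mathbb R^p$ has norm at most $\sqrt p+u$, except with probability $e^{-u^2/2}$.

We take $u=2\sqrt\ell$ and apply a union bound over all sets $U$ of size $p$. The total failure probability is at most $3e^{-\ell}$.

The matrix $\Sigma_{UU}^{-1/2}C_{UU}\Sigma_{UU}^{-1/2}$ is a normalized white Wishart matrix with at least $m$ degrees of freedom. For large $c_1$, the first bound gives

$$\big\|\Sigma_{UU}^{-1/2}C_{UU}\Sigma_{UU}^{-1/2}-I\big\|=O(\sqrt{\ell/m})\le1/3\quad\text{for all }U.\tag{8}$$

By Lemma 1(iii), $\gamma_k(C,2s)\le2\gamma_0$. Our choice of $s$ therefore meets the hypothesis of Theorem 2(ii).

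Next, whenever $d$ and $\beta$ live on a common set $U$ of size $p$,

$$|d^T(b-C\beta)|=O(\sqrt{\nu\ell/m})\,\|d\|_\Sigma.\tag{9}$$

In regression, $d^T(b-C\beta)=\sigma(Zd)^T\xi/m$. Condition on $Z$, apply the second Gaussian bound to the projection of $\xi$ onto the columns in $U$, and use (8). In FDA, write $b-C\beta=(b-\Sigma\beta)+(\Sigma-C)\beta$. The first term is $N(0,2\Sigma/m)$ and is controlled by the second Gaussian bound. The second term is controlled by (8).

Bounds (8) and (9) imply $\mathrm{OPT}_{s_*}=O(\|\beta\|_\Sigma^2+\nu\ell/m)$. Put $\varepsilon_t=e^{-t/(4\gamma_0s_*)}\mathrm{OPT}_{s_*}$. Theorem 2(ii) gives

$$q(x^t)\ge\mathrm{OPT}_{s_*}-\varepsilon_t\ge q(\beta)-\varepsilon_t .$$

With $d=x^t-\beta$, this reads

$$\|d\|_C^2\le2d^T(b-C\beta)+\varepsilon_t .$$

Using (8) on the left and (9) on the right yields $\|d\|_\Sigma^2=O(\nu\ell/m+\varepsilon_t)$, which is the claimed bound. At a stopping point, the same argument applies with $\varepsilon_t=0$. ∎
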